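# An obstruction to convergence of derivative-free descent for polynomially tame NCP-functions with quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether some NCP-function makes the derivative-free descent method of Chen, Huang and She converge on all strictly feasible monotone complementarity problems. We consider nonnegative $C^1$ NCP-functions which, near some segment of the positive half-axis, grow quadratically and are definable in a polynomially bounded o-minimal structure. For every such function we prove an alternative. Either its merit function has a stationary point that is not a solution for some strictly feasible monotone affine problem, or, for every choice of line search parameters, the method has a bounded nonconvergent run on some strictly feasible monotone $C^1$ problem in $\mathbb R^5$, although the merit values tend to zero. In the second case, every compact connected subset of $\mathbb R^d$ with more than one point is similar to the set of accumulation points of a run in $\mathbb R^{2d+3}$.

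**Keywords** NCP-function · Derivative-free descent · Monotone map · Accumulation points · O-minimal structure

## 1 Introduction

Given a $C^1$ map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.\tag{1}$$

Many methods for (1) minimize a function built from the following object.

**Definition 1.1** In this paper, an NC⁠P-function is a $C^1$ function $\psi:\mathbb R^2\to\mathbb R_+$ whose zeros are exactly the pairs $(a,b)$ with $a\ge0$, $b\ge0$ and $ab=0$.

The solutions of (1) are then the zeros of the merit function

$$\Psi(x):=\sum_i\psi(x_i,F_i(x)).\tag{2}$$

Successive generalizations of the Fischer–Burmeister function appear in [3, 6, 9, 11, 18]. Chen, Huang and She [5] combined several of them into

$$\psi_{\alpha,\theta,p}(a,b):=\frac\alpha2(ab)_+^2+\frac12\Big(\sqrt[p]{\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p}-a-b\Big)^2,\tag{3}$$

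where $\alpha\ge0$, $\theta\in(0,1]$ and $p>1$. This function is comparable to $\min\{a,b\}^2$ on bounded sets, and stationary points of its merit function solve every monotone NCP. For $\alpha>0$, the level sets are bounded when the NCP is monotone and strictly feasible.

The theory of the associated derivative-free methods has a gap. The convergence result in [5] assumes strong monotonicity, as do the linear rates in [4, 18]. Under monotonicity alone, Yamada, Yamashita and Fukushima [18] show that accumulation points are solutions, which does not imply that the iterates converge. The extragradient method [12] does converge on solvable Lipschitz monotone problems. It is therefore natural to look for a better NCP-function that closes the gap.

We prove that none exists in a class $\mathcal T$ containing all the functions just mentioned. Membership in $\mathcal T$ requires only that, near one segment of the half-axis $\{a>0,\ b=0\}$, the function is comparable to $b^2$ and is polynomially tame, for example semialgebraic. Suppose that $\psi\in\mathcal T$ has no spurious stationary points on strictly feasible monotone affine problems in one variable. Then, for every choice of line search parameters, there are a strictly feasible monotone $C^1$ problem and a starting point for which the iterates do not converge (Theorem 4.2).

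The reason is that excluding spurious stationary points forces $\psi(a,b)-\psi(a,-b)$ to increase with $a$ for small $b>0$. Hence $\psi_b$ is not odd in $b$, and an oscillation of $F$ produces a drift along the solution set. A weaker asymmetry slows this drift, but it also lets the oscillation last correspondingly longer.

The closest counterexamples known to us concern particular methods in optimization: those of Bolte and Pauwels [2], of Bolte, Combettes and Pauwels [1], and more recently [13, 17]. We know of no published obstruction that covers a whole class of NCP-functions. As in [1, 2], our example is built on nested neighborhoods of the solution set. Altering it only where the algorithm has not yet looked is the resisting oracle idea of [15].

Section 2 collects facts about tame functions. Section 3 derives the asymmetry, Sect. 4 turns it into nonconvergence, and Sect. 5 describes the limits of the result.

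Subscripts on $\psi$ denote partial derivatives. The vectors $\nabla_a\psi$ and $\nabla_b\psi$ have entries $\psi_a(x_i,F_i(x))$ and $\psi_b(x_i,F_i(x))$. The letters $c,C$ denote positive constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $cg\le f\le Cg$. The Jacobian of $G$ is $G'$, and $G'\succeq\mu$ means $\langle G'y,y\rangle\ge\mu\|y\|^2$ for all $y$.

## 2 Preliminaries

**Definition 2.1** The map $F$ is monotone if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y$. The NCP is strictly feasible if $F(x)>0$ for some $x>0$.

We call a function *polynomially tame* if it is definable in a polynomially bounded o-minimal structure on the real field [7]. Examples are semialgebraic functions and all functions built from these, real powers and restricted analytic functions [14].

**Definition 2.2** An NCP-function $\psi$ belongs to $\mathcal T$ if there are a nonempty open interval $I\subset(0,\infty)$ and $\beta>0$ such that, on $I\times(-\beta,\beta)$, it is polynomially tame and $\psi(a,b)\asymp b^2$.

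A *strip* is a set $I\times(0,\beta)$ with $I$ a nonempty open interval. In a fixed polynomially bounded o-minimal structure, the following facts hold; see [7, Sect. 4] and [14].

- A definable function on an interval is continuous on a subinterval. A definable function on a strip is $C^2$ on a substrip, and its derivatives are definable.
- For a definable $f$ on a strip there are finitely many definable powers $b^\nu$ with this property: for each $a$, either $f(a,b)=0$ for all small $b$, or one of the quotients $f(a,b)/b^\nu$ has a finite nonzero limit as $b\downarrow0$.

**Lemma 2.1** *Let $f$ be definable on a strip. The following hold on a suitable substrip.*

(a) *Either $f\equiv0$, or $f$ has constant sign and $|f|\asymp b^\nu$ for some $\nu$.*

(b) *If $|f|\lesssim b^\nu$ with $\nu>0$, then $|f_a|\lesssim b^\nu$ and $|f_b|\lesssim b^{\nu-1}$. If moreover $f\asymp b^\nu$, then $f_b\asymp b^{\nu-1}$.*

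*Proof* (a) One of the finitely many alternatives above holds for all $a$ in an interval. Suppose it is $f(a,b)/b^\nu\to L(a)\ne0$. Consider the largest threshold below which this quotient stays between $L(a)/2$ and $2L(a)$. Both $L$ and the threshold are definable in $a$, hence continuous on a subinterval. Shrinking that interval gives the claim. The zero alternative is treated in the same way.

(b) Apply (a) to $f_a$ and $f_b$. Then integrate $f_a$ over a fixed interval of $a$, and integrate $f_b$ from $b=0$, where $f$ has limit zero. □

## 3 Properties of tame NCP-functions

The next definition contains everything about $\psi$ that the construction will use.

**Definition 3.1** An NCP-function is *asymmetric of order $r\ge1$* if there are a sign $\varsigma\in\{-1,1\}$ and a square $Q=\{|a-\bar a|<\beta,\ |b|<\beta\}$, with $\beta<\bar a$, such that on $Q\cap\{b\ne0\}$ the function is $C^2$ and

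$$\psi_{bb}\asymp1,\qquad\psi_a\psi_b\ge0,\qquad|\psi_a|+|\psi_{aa}|\lesssim|b|^{r+1},\qquad|\psi_{ab}|\lesssim|b|^r,\tag{4}$$

$$\varsigma\,[\psi_b(a,b)+\psi_b(a,-b)]\asymp|b|^r.\tag{5}$$

**Proposition 3.1** *Let $\psi\in\mathcal T$. Suppose that, for every strictly feasible monotone affine NCP with $n=1$, all stationary points of $\Psi$ are solutions. Then $\psi$ is asymmetric of some order.*

*Proof* We pass to substrips finitely many times without further mention. Two applications of Lemma 2.1(b) to $\psi(a,\pm b)$ give $\psi_{bb}\asymp1$. Since $\nabla\psi(a,0)=0$, the derivative $\psi_b$ has the sign of $b$.

Suppose that $\psi_a\psi_b<0$ at some $(a,b)$. Take $F(x)=b+M(x-a)$ with $M=-\psi_a/\psi_b>0$. Then $x=a$ is stationary and is not a solution. If $\psi_a(a,b)=0$ with $b>0$, the same is true for $F\equiv b$. Both problems are monotone and strictly feasible. Consequently $\psi_a>0$ for $b>0$, and $\psi_a\le0$ for $b<0$.

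For $b>0$, put $\delta(a,b):=\psi(a,b)-\psi(a,-b)$. Then

$$\delta_a=|\psi_a(a,b)|+|\psi_a(a,-b)|>0,$$

so $\delta$ vanishes identically on no substrip. Since $|\delta|\lesssim b^2$, Lemma 2.1(a) gives $\varsigma\delta\asymp b^{r+1}$ for some sign $\varsigma$ and some $r\ge1$.

By Lemma 2.1(b), $\varsigma\delta_b\asymp b^r$, which is (5). It also gives $\delta_a\lesssim b^{r+1}$, so $|\psi_a|\lesssim|b|^{r+1}$ on both sides of the axis. Applying it once more, to $\psi_a(a,\pm b)$, completes (4). □

**Lemma 3.1** *Let $\psi$ be asymmetric of order $r$, and put $h_t:=\psi_b+t\psi_a$. After $\beta$ is decreased, the following hold on $Q$, uniformly in $t\in[0,1]$. We have $\psi\asymp b^2$ and $h_t(a,0)=0$, the difference quotients of $h_t$ in $b$ lie between two positive constants, and*

$$|h_t(a,b)-h_t(a',b)|\lesssim|b|^r|a-a'|,\qquad\varsigma[h_t(a,b)+h_t(a,-b)]\asymp|b|^r.\tag{6}$$

*Proof* Integrate (4), using that $\nabla\psi$ is continuous and vanishes at $b=0$. The term $t\psi_a$ changes the slope in $b$ by $O(|b|^r)$, and the left side of (5) by $O(|b|^{r+1})$. □

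## 4 Algorithm and its accumulation points

**Algorithm 4.1** (Derivative-free descent)

**Step 0** *Fix $\sigma\in(0,1)$ and sequences $\rho_l\in(0,1]$, $\gamma_l\in[0,1]$ that tend to zero. Take $x^0\in\mathbb R^n$ and $k:=0$.*

**Step 1** *Stop if $\Psi(x^k)=0$.*

**Step 2** *With $x=x^k$ and $(s,t)=(\rho_l,\gamma_l)$, $l=0,1,\dots$, form the trial points*

$$x^+=x-s(\nabla_b\psi+t\nabla_a\psi)\tag{7}$$

*and accept the first one for which*

$$\Psi(x^+)\le(1-\sigma s^2)\Psi(x).\tag{8}$$

**Step 3** *Put $x^{k+1}:=x^+$ and $s_k:=s$, increase $k$, and return to Step 1.*

The choice $\rho_l=\rho^l$, $\gamma_l=\gamma^l$ is the algorithm of [5]. The choice $\gamma_l=0$ gives the direction used in [6, 8, 10].

The limiting direction is forced. Suppose $g=\nabla_b\psi\ne0$ and $y$ is not parallel to $g$. For the skew Jacobian $\tau(gy^T-yg^T)$, the derivative of $\Psi$ along $y$ tends to $+\infty$ with $\tau$. Thus only multiples of $g$ can be descent directions for all monotone maps with a given value at $x$.

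Until Theorem 4.2, $\psi$ is asymmetric of order $r$ and the parameters of Step 0 are fixed. Let $m\ge2$ and $n=2m+1$. Label the coordinates $0$ and $j\pm$, $1\le j\le m$, and introduce $z\in\mathbb R^m$ and $w=(w_0,\dots,w_m)$ by

$$x_0=\bar a+w_0,\qquad x_{j\pm}=\bar a+z_j\pm w_j.\tag{9}$$

For $\Lambda\in(0,1]$ and a $\Lambda$-Lipschitz map $G:\mathbb R^{m+1}\to\mathbb R^{m+1}$ with $G(0)=0$, define

$$F_0:=2G_0(w),\qquad F_{j\pm}:=\lambda\pm G_j(w),\qquad\lambda:=\Lambda\sum_jz_j.\tag{10}$$

Then $\|F\|\asymp|\lambda|+\|G\|$. If $\Delta$ denotes the increment between two points, then

$$\langle\Delta x,\Delta F\rangle=2\langle\Delta w,\Delta G\rangle+2(\Delta\lambda)^2/\Lambda.\tag{11}$$

So $F$ is monotone when $G$ is. Put $H:=\{z:\sum_jz_j=0\}$. Every $x\ge0$ with $w=0$ and $z\in H$ solves (1). We work in the set $\Omega:=\{\|z\|\le\beta_1,\ \|w\|\le\beta_1\}$.

**Lemma 4.1** *There is $\kappa\in(0,1)$ such that, for small $\beta_1$, every trial step (7) from a point of $\Omega$ satisfies*

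$$\Delta w_0=-su_0G_0,\qquad\Delta w_j=-s(u_jG_j+e_jw_j),\qquad\Delta z_j=-s(v_j\lambda+\varsigma\Gamma_j).\tag{12}$$

*Here $1\le j\le m$, the coefficients $u_0,u_j,v_j$ lie in $[\kappa,1/\kappa]$, and $|e_j|\lesssim\|F\|^r$, $\Gamma_j\asymp|G_j|^r$. The constants depend only on $\psi$ and $m$.*

*Proof* For small $\beta_1$, all arguments of $\psi$ that occur, including those at trial points, lie in $Q$. The step is $\Delta x_i=-sh_t(x_i,F_i)$, which gives the first formula. Define

$$2u_jG_j=h_t(x_{j+},\lambda+G_j)-h_t(x_{j+},\lambda-G_j),$$

$$2e_jw_j=h_t(x_{j+},\lambda-G_j)-h_t(x_{j-},\lambda-G_j),$$

$$2\varsigma\Gamma_j=h_t(x_{j+},G_j)+h_t(x_{j-},-G_j).$$

Let $2v_j\lambda$ be the change in the last sum when $\lambda$ is added to both second arguments. All the bounds follow from Lemma 3.1. For $\Gamma_j$, note that replacing $x_{j-}$ by $x_{j+}$ changes the sum by $O(\beta_1|G_j|^r)$. □

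Put $D:=\operatorname{diag}(\kappa^2/4,1,\dots,1)$ and $|w|_*:=\langle Dw,w\rangle^{1/2}$. We now fix $\Lambda$ and $\beta_1$ so small that $m\Lambda/\kappa\le1/2$ and, by (12), every trial step from $\Omega$ satisfies

$$|\Delta w|_*\le\tfrac s{10}|w|_*.\tag{13}$$

From here on, $c$ and $C$ depend only on $\psi,m,\sigma$ and these fixed choices. With $v=\sum_jv_j$ and $\Gamma=\sum_j\Gamma_j$, formula (12) gives

$$\lambda^+=(1-s\Lambda v)\lambda-\varsigma s\Lambda\Gamma.\tag{14}$$

Call $G$ *admissible* if it is $C^\infty$, $\|G'\|\le\Lambda$, $G'\succeq\mu$ everywhere for some $\mu>0$, and $G(w)=Bw$ near $0$ with $\|B\|\le\Lambda/4$. We call $B$ its *germ*.

**Lemma 4.2** *Let $G$ be admissible. For an accepted step from a point of $\Omega$, put $\Theta:=\langle\Delta x,\Delta F\rangle/s$. Then*

$$c\,\Theta-Cs\|F\|^{r+2}\le\Psi-\Psi^+\le\Theta+Cs\|F\|^{r+2}.\tag{15}$$

*If $G'\succeq\mu$ along the step, then $\Theta\ge c\mu s\|F\|^2$. There is also a constant $C_1$ such that $\Theta\ge cs\|F\|^2$ whenever $|\lambda|\ge C_1\|G\|$.*

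*Proof* We have $\|\Delta x\|+\|\Delta F\|\lesssim s\|F\|$. By (4), changing the first arguments of $\psi$ changes $\Psi$ by $O(s\|F\|^{r+2})$. Changing the second arguments contributes $\langle\nabla_b\psi,\Delta F\rangle$, plus a term between $0$ and $Cs^2\|F\|^2$. By (7),

$$\langle\nabla_b\psi,\Delta F\rangle=-\Theta+O(s\|F\|^{r+2}).$$

This proves the upper bound in (15). The lower bound follows because (8) gives $s^2\|F\|^2\lesssim\Psi-\Psi^+$.

Next,

$$cs\|F\|^2\le-\langle F,\Delta x\rangle=-2\langle G,\Delta w\rangle-2\lambda\Delta\lambda/\Lambda.$$

Thus $\|\Delta w\|+|\Delta\lambda|\ge cs\|F\|$, and (11) gives the first bound on $\Theta$. If $|\lambda|\ge C_1\|G\|$ with $C_1$ large, then (14) gives $|\Delta\lambda|\ge cs\|F\|$, and the second bound follows. □

**Lemma 4.3** *Let $G$ be admissible, and let $x^0\in\Omega$ have $w^0\ne0$. Write $F^k=F(x^k)$.*

(a) *While the run is in $\Omega$, it does not stop and Step 2 terminates. If it stays in $\Omega$, then $F^k\to0$, $w^k\to0$ and $\sum s_k=\infty$.*

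(b) *For $k\ge k_0$, up to and including a first step out of $\Omega$, we have $\|F^k\|\le C\|F^{k_0}\|$ and*

$$\sum\|z^{k+1}-z^k\|\le C\|F^{k_0}\|+C\sum s_k\|F^k\|^r.\tag{16}$$

(c) *There is a constant $c_1$ such that, if $G'\succeq\mu$ everywhere and $\|F^{k_0}\|^r\le c_1\mu$, then over the same range*

$$\sum s_k\|F^k\|^r\le C\|F^{k_0}\|^r/\mu.\tag{17}$$

*Proof* (a) By (13), $w^k\ne0$, so $\Psi(x^k)>0$. Let $\bar x\in\Omega$ with $F(\bar x)\ne0$. By (11), the quadratic form of $F'(\bar x)$ vanishes only on directions with $\Delta w=0$ and $\Delta\lambda=0$. These are orthogonal to $F$, whereas $\langle F,\nabla_b\psi\rangle>0$. Hence

$$\langle\nabla\Psi,\nabla_b\psi\rangle=\langle\nabla_a\psi,\nabla_b\psi\rangle+\langle F'\nabla_b\psi,\nabla_b\psi\rangle>0\quad\text{at }\bar x.$$

By continuity, one fixed index $l$ passes the test (8) at all points near $\bar x$. Step 2 therefore terminates there and reduces $\Psi$ by a fixed factor. So $\bar x$ cannot be an accumulation point. Thus $F^k\to0$ and $w^k\to0$, and (13) forces $\sum s_k=\infty$.

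(b) The first claim holds because $\Psi\asymp\|F\|^2$ and $\Psi$ decreases. By (14), $|\lambda^+|\le(1-cs)|\lambda|+Cs\|F\|^r$. Summing this bounds $\sum s_k|\lambda^k|$, and (12) then gives (16).

(c) Lemma 4.2 gives $\Psi^+\le(1-c\mu s)\Psi$. Hence $\Psi^{r/2}-(\Psi^+)^{r/2}\ge c\mu s\Psi^{r/2}$, and we sum. □

Fix $x^0\in\Omega$ with $w^0\ne0$. Call an admissible $G$ *good* if its run stays in $\Omega$ and converges. The limit then has $w=0$, and we write $z(G)\in H$ for its $z$-part. Fix also a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Lemma 4.4** *Let $G$ be good with germ $B$ and $\|z(G)\|<\beta_1/2$, and let $0<\eta\le\Lambda/4$. By altering $G$ in an arbitrarily small ball around $0$, one obtains a good map with germ $\eta D$, whose Jacobian has norm at most $2\|B\|+2\eta$ in that ball. Its run can be made uniformly as close as desired to that of $G$, and it satisfies $w_j^k/w_0^k\to0$ for $1\le j\le m$.*

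*Proof* First consider any admissible maps $G_R$ that equal $G$ for $|w|_*\ge4R$ and satisfy $G_R'\succeq\mu$, with $\mu>0$ independent of $R$. Let $k_0$ be the first index with $|w^k|_*\le8R$. By (13), the two runs agree up to $k_0$. As $R\to0$, we have $k_0\to\infty$ and $F^{k_0}\to0$. Now use Lemma 4.3 and $\|w\|\le\|G_R(w)\|/\mu$. They show that $G_R$ is good for small $R$, and that its run tends uniformly to that of $G$.

Apply this to the map defined for $|w|_*\le R$ by

$$G_R(w)=Bw+\chi\big(\tau\log(R/|w|_*)\big)(\eta D-B)w.$$

Its Jacobian differs from a convex combination of $B$ and $\eta D$ by at most $C\tau\|\eta D-B\|$. A small $\tau$, independent of $R$, gives the required bounds. We may thus assume that the germ is $\eta D$.

By (12), either $w_0^k\ne0$ for all large $k$, or $w_0^k=0$ for all large $k$. In the second case, add $\tau R\,\zeta(|w|_*/R)$ to the component $G_0$. Here $\zeta$ is smooth, positive on $(1,4)$ and zero elsewhere, and first $\tau$ and then $R$ are chosen small. The first paragraph applies again. By (13), the new run visits the shell where $\zeta>0$. By (12), $w_0$ then becomes negative and stays negative.

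Finally, for large $k$ we have $|e_j|\le\eta\kappa/2$, so

$$|w_j^+|\le(1-s\eta\kappa/2)|w_j|,\qquad|w_0^+|\ge(1-s\eta\kappa/4)|w_0|.$$

Since $\sum s_k=\infty$, the ratios tend to zero. □

The main step shows that an arbitrarily localized alteration can move the limit by a definite amount.

**Proposition 4.1** *There are constants $c_*,C_*,\ell_0,\eta_0>0$ with the following property. Let $G$ be good, with $\|z(G)\|<\beta_1/2$ and $G(w)=Bw$ for $|w|_*\le R_0$. Let $1\le i\le m$, $0<\ell\le\ell_0$ and $0<\eta\le\eta_0$. Then there is a good map $\hat G$ such that*

(a) *$\hat G=G$ for $|w|_*\ge R_0$, $\|\hat G'\|\le2\|B\|+C_*\eta$ for $|w|_*\le R_0$, and the germ of $\hat G$ has norm at most $\eta$;*

(b) *corresponding iterates of the two runs are at distance at most $C_*\ell$;*

(c) *$\varsigma\big(z_j(\hat G)-z_j(G)\big)\ge c_*\ell$ for every $j\ne i$.*

*Proof* By Lemma 4.4, we may assume that the germ is $\eta D$ and that $w_j^k/w_0^k\to0$. Fix $M\ge1$, with $M(2-r)\ge r$ if $r<2$. For small $R$, put

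$$\varepsilon:=R^M,\qquad A:=\varepsilon R,\qquad\mu:=A^r/\ell.\tag{18}$$

The symbol $o(\cdot)$ refers to $R\to0$ with $G,\ell,\eta$ fixed. We take $\ell_0\le1$, so $A^r\le\mu=o(\varepsilon)$.

Let $K$ be the skew matrix with $(Kw)_0=w_i$, $(Kw)_i=-w_0$ and all other components zero. Write $\chi_w:=\chi(|w|_*/R)$. In the ball where $G$ is linear, set

$$\hat G(w):=\eta\chi_wDw+\big(1-\chi(|w|_*/(2R))\big)(\varepsilon K+\mu I)w,\tag{19}$$

and let $\hat G=G$ elsewhere. Thus $\hat G=G$ for $|w|_*\ge4R$, and $\hat G(w)=(\varepsilon K+\mu I)w$ for $|w|_*\le R$.

The Jacobian of the first term in (19) is $\eta\chi_wD$ plus a positive semidefinite matrix. The second cutoff varies only where $\chi_w=1$. Hence, for small $R$, we have $\hat G'\succeq\mu$ everywhere, and in the ball where (19) holds,

$$\hat G'\succeq c\eta\chi_w,\qquad\|\hat G'\|\le C\eta,\qquad\|\hat G(w)\|\le\eta\chi_w\|w\|+CA.\tag{20}$$

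For small $\eta_0$, the map $\hat G$ is therefore admissible and (a) holds. We study its run in five parts.

*Part 1: an upper bound on the movement.* Let $k_0$ be the first index with $|w^k|_*\le8R$. The runs agree up to $k_0$, and $\|F^{k_0}\|=o(1)$. Where $|w|_*\ge4R$, the map is the fixed strongly monotone map $G$. So Lemma 4.3(b) gives $\|F^k\|+\|w^k\|=o(1)$ uniformly for $k\ge k_0$, up to a possible exit from $\Omega$. In particular, (19) and (20) apply along the run.

We claim that there is a constant $C_2$ such that

$$\Psi-\Psi^+\ge cs\Psi\min\{\eta,\|F\|/R\}\quad\text{whenever }\|F\|>C_2A.\tag{21}$$

It suffices to prove this lower bound for $\Theta$, because the error in (15) is negligible in comparison. If $|\lambda|\ge C_1\|\hat G\|$, the bound follows from Lemma 4.2.

Otherwise, for large $C_2$, (20) gives $\|F\|\le C\eta\chi_w\|w\|$, and so $\|\Delta w\|\le C\eta\chi_w\|w\|$. If $|w|_*\le4R$, the cutoff changes along the step by at most $C\eta\chi_w\le\chi_w/2$, and $\eta\chi_w\ge c\|F\|/R$. If $|w|_*>4R$, the cutoff equals $1$ along the step. In both cases (20) and Lemma 4.2 prove the claim.

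Let $k_1\ge k_0$ be the first index with $\|F^k\|\le C_2A$. By (21),

$$s\|F\|\le C(\|F\|/\eta+R)\frac{\Psi-\Psi^+}{\Psi}\qquad(k_0\le k<k_1).$$

Summation gives

$$\sum_{k_0\le k<k_1}s_k\|F^k\|\le C\|F^{k_0}\|/\eta+CR\log(1/A)=o(1).$$

By (16) and Lemma 4.3(a), $k_1$ is finite. For small $\ell_0$, (17) applies from $k_1$ on. Altogether,

$$\sum_{k\ge k_0}s_k\|F^k\|^r\le C\ell+o(1).\tag{22}$$

Decrease $\ell_0$ if necessary. By (16), the run never leaves $\Omega$ and $z^k$ converges. Thus $\hat G$ is good and (b) holds.

*Part 2: the other pairs.* Let $j\notin\{0,i\}$. By (19), $\hat G_j$ is a small nonnegative multiple of $w_j$. So (12) gives

$$|w_j^+|\le|w_j|-\kappa s|\hat G_j|+Cs\|F\|^r|w_j|.$$

Since $w_j^{k_0}=o(R)$, (22) implies

$$\sup_{k\ge k_0}|w_j^k|=o(R),\qquad\sum_{k\ge k_0}s_k\Gamma_j\lesssim\sum_{k\ge k_0}s_k|\hat G_j|=o(R).\tag{23}$$

*Part 3: the increments of $\lambda$.* We measure time by the sum of the step sizes. Let $k_2$ be the last index with $|w^k|_*\ge R/2$. By (13), $|w^k|_*<R$ for all $k\ge k_2$. There $\hat G$ is linear and $\|\hat G\|\le CA$.

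By (14), $|\lambda^+|\le(1-cs)|\lambda|+CsA^r$. After a time $O(\log(1/A))$, we therefore have $|\lambda|\le CA^r$ and $\|F\|\le CA$ at all later iterates.

Now put $q:=\sum_{j,\pm}\psi_b(x_{j\pm},\lambda\pm\hat G_j)$. By (4) and (7),

$$\Delta\lambda=-\tfrac12s\Lambda\big(q+O(A^{r+1})\big),$$

$$\Delta q=V\Delta\lambda+O\big(\|\Delta\hat G\|+A^r\|\Delta x\|\big),$$

where $2m\kappa\le V\le2m/\kappa$. Since $\|\Delta\hat G\|\le Cs\varepsilon A$ and $A^r\le\varepsilon$, we obtain

$$|q^+|\le(1-cs)|q|+Cs\varepsilon A.$$

After another time $O(\log(1/A))$, we reach an index $k_3$ such that

$$|\Delta\lambda|\le Cs\min\{A^r,\varepsilon A\}\le CsA^{1+r/2}\qquad(k\ge k_3).\tag{24}$$

The last inequality uses the first entry of the minimum if $r\ge2$. If $r<2$, it uses the second entry and the choice of $M$.

Between $k_2$ and $k_3$, the recursion for $|\lambda|$ gives $\sum s_k\|F^k\|=o(1)$. By (12), $w$ moves during this period by at most $CA\log(1/A)+o(R)=o(R)$. With (23), this gives $w_0^2+w_i^2\ge cR^2$ at $k_3$. Hence $\Psi(x^{k_3})\ge cA^2$.

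*Part 4: the oscillation persists.* For $k\ge k_3$, (11) and (24) give

$$\Theta\le Cs(\mu A^2+A^{r+2})\le Cs\mu A^2.$$

By (15), $\Psi\ge cA^2$ during a period of length $T\asymp1/\mu$ that starts at $k_3$. By (14) and (24), $|\lambda|\le C\|\hat G\|+o(A)$. Thus $\|\hat G\|\ge cA$, and so $w_0^2+w_i^2\ge cR^2$, throughout this period.

By (12),

$$\Delta(w_0w_i)=s\varepsilon(u_iw_0^2-u_0w_i^2)+s\,o(\varepsilon R^2).$$

Sum over the period. The left side telescopes to $O(R^2)$, while $\varepsilon T\to\infty$. Therefore

$$\sum s_kw_0^2\ge\kappa^2\sum s_kw_i^2-o(R^2T),$$

which implies $\sum s_kw_0^2\ge cR^2T$.

Since $|w_0|\le CR$, the inequality $|w_0|\ge cR$ holds for a total time at least $cT$. At those iterates, $|\hat G_i|=|-\varepsilon w_0+\mu w_i|\ge cA$. Consequently

$$\sum_{k\ge k_0}s_k\Gamma_i\ge cA^rT\ge c\ell.\tag{25}$$

*Part 5: the drift.* Put $\nu:=-\varsigma\lambda$. By (14),

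$$\nu^+=(1-s\Lambda v)\nu+s\Lambda\Gamma,\qquad\Gamma\ge0.$$

The negative part of $\nu$ thus contracts by a factor at most $1-cs$. Hence $\sum_{k\ge k_0}s_k\max\{-\nu^k,0\}=o(1)$. Summing the recursion itself and using (25), we find

$$\sum_{k\ge k_0}s_k\max\{\nu^k,0\}\ge c\ell-o(1).$$

For $j\ne i$, (12) reads $\varsigma\Delta z_j=s(v_j\nu-\Gamma_j)$. Sum this and use (23). Since $z^{k_0}=z(G)+o(1)$, (c) follows for small $R$. □

**Theorem 4.1** *Let $\psi$ be asymmetric of some order, and fix any parameters in Algorithm 4.1. Let $\mathcal C\subset\mathbb R^d$ be compact and connected, with more than one point. Then there are a monotone, Lipschitz, $C^1$ map $F$ on $\mathbb R^{2d+3}$ and a starting point such that*

(a) *the NCP is strictly feasible;*

(b) *the run is infinite and bounded, and $\Psi(x^k)\to0$;*

(c) *its accumulation points form a set of solutions that is similar to $\mathcal C$.*

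*Proof* Take $m=d+1$, and replace $\mathcal C$ by a small similar copy near the origin of $H$. Since $\mathcal C$ is compact and connected, there are targets $y^1,y^2,\dots\in\mathcal C$ with $\|y^{l+1}-y^l\|\to0$, such that every tail is dense in $\mathcal C$. Choose small numbers $\ell_l\downarrow0$.

Start with $G(w)=\Lambda w/4$, $z^0=y^1$ and $w^0=(\beta_1/2,0,\dots,0)$. Only $w_0$ moves, so this map is good and $z(G)=y^1$.

On $H$, the function $P(y):=\max_j(-\varsigma y_j)$ is comparable to $\|y\|$. Let $y^l$ be the current target and put $y=z(G)-y^l$. If $P(y)>(C_*+c_*)\ell_l$, choose $i$ with $\varsigma y_i\ge0$ and apply Proposition 4.1 with $\ell=\ell_l$. For $j\ne i$, the number $-\varsigma y_j$ decreases by at least $c_*\ell_l$. The new value of $-\varsigma y_i$ is at most $C_*\ell_l$. So $P$ decreases by at least $c_*\ell_l$.

After finitely many alterations, $P\le(C_*+c_*)\ell_l$, and we pass to the next target. For $l\ge2$, all limits met while pursuing $y^l$ lie within $C(\|y^l-y^{l-1}\|+\ell_{l-1})$ of it. They therefore have norm below $\beta_1/2$ if the copy of $\mathcal C$ and $\ell_1$ are small.

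We obtain an infinite sequence of good maps $G^{(e)}$ whose limits $z(G^{(e)})$ accumulate exactly on $\mathcal C$. Let $\ell^{(e)}\to0$ be the value of $\ell$ used to pass from $G^{(e)}$ to $G^{(e+1)}$. We make the remaining choices for that alteration as follows.

- Choose $N_e>N_{e-1}$ so that, from $N_e$ on, the run of $G^{(e)}$ is within $\ell^{(e)}$ of its limit.
- Choose the radius $R_0=R_e$ less than half the preceding one, and inside the ball where $G^{(e)}$ is linear. Also choose it below $|w|_*$ at every point evaluated in the first $N_e$ iterations. This is possible by (13).
- Choose $\eta=\eta_e$ with $\eta_e\to0$.

The maps $G^{(e)}$ stabilize outside every neighborhood of $0$. Let $G$ be their limit, with $G(0)=0$. It is $\Lambda$-Lipschitz and strictly monotone. By Proposition 4.1(a), $G'(w)\to0$ as $w\to0$, so $G$ is $C^1$.

Define $F$ by (10). At $w=(1,0,\dots,0)$, strict monotonicity gives $G_0(w)>0$. Taking all $z_j$ large then gives $x>0$ and $F(x)>0$. This proves (a).

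For $N_e\le k\le N_{e+1}$, the iterate $x^k$ of the final run equals the corresponding iterate for $G^{(e+1)}$. It is therefore within $(C_*+1)\ell^{(e)}$ of the limit for $G^{(e)}$. So the accumulation points are exactly the points with $w=0$ and $z\in\mathcal C$. By (9), they form a set similar to $\mathcal C$. They are solutions, which proves (b) and (c). □

Compactness and connectedness are necessary here. Along a bounded run with $\Psi(x^k)\to0$, the steps tend to zero, so the accumulation points form a compact connected set [16].

Combining Proposition 3.1 with Theorem 4.1 gives the announced obstruction.

**Theorem 4.2** *For every $\psi\in\mathcal T$, at least one of the following holds.*

(a) *For some strictly feasible monotone affine NCP in one variable, $\Psi$ has a stationary point that is not a solution.*

(b) *The conclusion of Theorem 4.1 holds for every choice of parameters and every such set $\mathcal C$. In particular, for every choice of parameters there is a strictly feasible, monotone, Lipschitz $C^1$ problem in $\mathbb R^5$ with a bounded run that accumulates at every point of a nondegenerate segment.*

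**Corollary 4.1** *Alternative* (b) *holds for every $\psi\in\mathcal T$ that satisfies $\psi_a\psi_b>0$ outside its zero set. In particular, it holds for $\psi_{\alpha,\theta,p}$ for all $\alpha\ge0$, $\theta\in(0,1]$ and $p>1$.*

*Proof* In one variable, $\Psi'=\psi_a+F'\psi_b$. If $F'\ge0$, this is nonzero at every point that is not a solution, which excludes (a). The function (3) is polynomially tame. It is comparable to $b^2$ near $(1,0)$ by [5, Lemma 3.3], and it has the sign property by [5, Lemma 3.2(d)]. □

## 5 Conclusions

Monotonicity and strict feasibility give bounded level sets for the penalized merit function of [5], but they do not make its derivative-free iterates converge. No other function in $\mathcal T$ repairs this while keeping stationary points equal to solutions. Within $\mathcal T$, a convergence theorem of that kind needs a further assumption on $F$ or a change in the algorithm.

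Our maps depend on the NCP-function and on the line search parameters. They are only shown to be $C^1$, and nonconvergence is proved for one starting point. We have not treated nonmonotone line searches, growth other than quadratic, or NCP-functions whose asymmetry is smaller than every power of $b$. Whether a function of the last kind can avoid the obstruction remains open.
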